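# Minimax Policy Switching Against Opponents That Switch in Secret

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent for a large Markov game can be built from a few base policies and a simulator, by changing policy as play unfolds. King, Fern, and Hostetler (2013) proposed monotone policy switching. They stated that, against opponents who keep one policy, it costs at most as much as the minimax fixed policy plus twice the simulator error. They left open the case where both players may switch a bounded number of times. We first show that their bound can fail when transitions are random. We then give an algorithm for the bounded-switching problem. Against opponents who switch up to $\ell$ times, adaptively and in secret, its worst-case cost is that of the best randomized strategy with $k$ switches, up to twice the simulator error plus $\varepsilon$. With horizon $H$ and $m$ base policies per player, it makes $(Hm)^{O((k+\ell+1)^6\varepsilon^{-3}\log(Hm))}$ simulator calls, whatever the number of states. To our knowledge, no bound subexponential in $H$ was known. Finally, we show that the exponent must grow at least linearly in $k+\ell$.

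## 1 Introduction

When a game is too large to search, a designer can supply a small library of policies and let the agent decide which to run at each moment. A competent opponent will do the same, and will not announce its choices. This paper asks whether an agent with only a simulator can play the resulting game nearly optimally.

For MDPs, Chang, Givan, and Chong (2004) showed that greedy switching is at least as good as every policy in the library. Chang (2006) and Sailer, Buro, and Lanctot (2007) carried the idea to games. King, Fern, and Hostetler (2013) showed that greedy minimax switching can be arbitrarily bad, and proposed a monotone rule in its place. Their guarantee compares the agent with fixed policies, against fixed opponents. They asked for guarantees relative to a bounded amount of switching by the players.

Existing planners do not answer this question efficiently. Sparse sampling (Kearns, Mansour, and Singh 2000) is independent of the number of states, but is exponential in the horizon and assumes that nothing is hidden. Counterfactual regret minimization (Zinkevich et al. 2007) handles hidden choices, but works on a tree of histories of exponential size. Chen and Goldberg (2026) solve optimal stopping in polynomial time at fixed accuracy, and Chen (2021) extends this to a bounded number of stops, for a single decision maker. The closest technique is that of Zhang and Jaillet (2025) and Cetin, Chen, and Goldberg (2025). They run a gradient method on a tree of exogenous scenarios and evaluate only the iterates needed in play. The cost is exponential in the number of iterations, so that number must be very small.

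We first give a counterexample to the stated guarantee for monotone switching. Our main result then replaces the fixed-policy benchmark by the minimax cost of the game with bounded hidden switching. The new idea is to end a *phase* of play when the public evidence makes it nearly certain that someone has switched. There are only $O(k+\ell+1)$ phases, and each can be solved in a number of iterations logarithmic in the horizon. We close with a lower bound on the simulation cost.

## 2 Monotone Policy Switching

Consider a zero-sum Markov game $(S,A_1,A_2,P,c)$ with countable state and action sets. Play starts at $s_0$ and lasts for $H\ge2$ simultaneous moves, and the state records the time. At the end player 1, the minimizer, pays $c(s_H)\in[0,1]$ to player 2, the maximizer. The players have sets $\Pi$ and $\Phi$ of at most $m$ base policies each. A base policy $\pi$ is given by action probabilities $\pi(a\mid s)$, which we can evaluate and sample.

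Let $C(\pi,\phi)(s)$ be the expected cost of a pair of base policies from $s$, and let

$$\mathrm{MMC}(s)=\min_{\pi\in\Pi}\max_{\phi\in\Phi}C(\pi,\phi)(s).$$

Monotone switching starts with a minimax policy at $s_0$ and stores $c^*=\mathrm{MMC}(s_0)$. On reaching a state $s$ with $\mathrm{MMC}(s)<c^*$, it adopts a minimax policy for $s$ and lowers $c^*$ to $\mathrm{MMC}(s)$. The following guarantee has been stated for it.

**Theorem 2.1** (as stated by King, Fern, and Hostetler 2013)**.** *If the monotone rule $\pi_{\rm mon}$ uses estimates that are within $\delta$ of $C(\pi,\phi)(s)$ for all $\pi,\phi,s$, then*

$$\max_{\phi\in\Phi}C(\pi_{\rm mon},\phi)(s_0)\le \mathrm{MMC}(s_0)+2\delta .$$

This is correct for deterministic transitions and policies, but not in general. Take two moves and two policies per player. At $s_0$ both maximizer policies play the same action. Policy $\pi_2$ leads to cost 1, while $\pi_1$ leads to $s_1$ or $s_2$ with equal probability. The second move determines the cost as follows. State $s_3$ is unreachable and will be used later.

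| | $s_1$: $\phi_1$ | $s_1$: $\phi_2$ | $s_2$: $\phi_1$ | $s_2$: $\phi_2$ | $s_3$: $\phi_1$ | $s_3$: $\phi_2$ |
|---|---|---|---|---|---|---|
| $\pi_1$ | 0 | 1 | 1 | 0 | 1 | 0 |
| $\pi_2$ | 0.4 | 0.4 | 1 | 1 | 0.4 | 0.4 |

Here $\mathrm{MMC}(s_0)=0.5$, attained by $\pi_1$. With exact estimates, the rule switches at $s_1$, because $\mathrm{MMC}(s_1)=0.4$. Against $\phi_1$ it therefore pays $(0.4+1)/2=0.7$.

The difficulty is that $c^*$ is an average. A switch can stay below $c^*$ and still give up a good outcome that was offsetting a bad one elsewhere. The inequality is easy to restore, since an agent that never switches satisfies it. For the same reason, it cannot show that switching helps. That requires a stronger benchmark.

## 3 Phased Policy Switching

A *history* lists the states and both players' actions so far, and is public. A *switching strategy* picks a base policy at each step, as a function of the history and a private random seed, and plays an action freshly sampled from that policy. The pick is not revealed. Let $\Pi_k$ contain the minimizer strategies that change their pick at most $k$ times, and define $\Phi_\ell$ likewise. We may assume $k,\ell\le H$. Writing $C(\sigma,\psi)$ for the expected cost from $s_0$, our benchmark is

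$$\mathrm{MMC}_{k,\ell}=\inf_{\sigma\in\Pi_k}\ \sup_{\psi\in\Phi_\ell}C(\sigma,\psi).$$

Clearly $\mathrm{MMC}_{k,0}\le\mathrm{MMC}(s_0)$, and the gap can be the whole range of costs. Suppose $\pi_j$ and $\phi_j$ always play action $j$, for $j=1,\dots,m$ with $m\ge2$. Let the cost be 0 if the last actions match and 1 otherwise. Then $\mathrm{MMC}(s_0)=1$ and $\mathrm{MMC}_{1,0}=0$.

Secrecy also matters. If the $\phi_j$ instead act alike until the last move, then $\mathrm{MMC}_{1,0}=1-1/m$, although it would be 0 with public picks. So we cannot simply add the picks to the state.

A *simulator call* takes $(s,a_1,a_2)$ and returns a sample from a kernel $\hat P(\cdot\mid s,a_1,a_2)$. Our algorithm runs self-play in the simulator. The obstacle is that an opponent can switch in many ways, each leading to histories on which the learner has not trained. We therefore learn only on histories where "nobody has switched" remains plausible. There the opponent's behavior is dominated by one fixed distribution. Beyond those histories we recurse, with one switch fewer.

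**Modes and tables.** A *mode* $\theta=(\pi,j)$ consists of a player's current policy $\pi_\theta=\pi$ and its number $j$ of remaining switches, called its *rank*. Its successor set $N(\theta)$ contains the *default* $\theta^\circ=\theta$ and, if $j\ge1$, the modes $(\pi',j-1)$ with $\pi'\neq\pi$.

The minimizer starts in a special mode $\bot_1$ of rank $k+1$. Its successors are all the modes $(\pi,k)$, one of which is designated the default. The maximizer starts in $\bot_2$, defined in the same way with $\ell$. Thus $|N(\theta)|\le m$, rank never increases, and every non-default move lowers it.

At each step a player moves to a successor mode and then acts with that mode's policy. A *table* $x_i$ below a history $g$ gives a distribution $x_i(\cdot\mid h,\theta)$ on $N(\theta)$ for every nonterminal $h$ extending $g$ and every mode $\theta$ of player $i$. This includes histories and modes of probability zero.

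**Phases.** Fix a nonterminal history $g$, tables $x_1,x_2$ below it, and distributions $\beta_1,\beta_2$ on the players' modes at $g$. The rank of $\beta_i$ is the largest rank in its support.

Let $h$ extend $g$ through histories $g=h_0,\dots,h_t=h$. Let $s(h_u)$ be the last state of $h_u$, and let $a_{i,u}$ be the action that player $i$ took there. Give each mode sequence $\theta_0,\dots,\theta_t$ of player $i$ the weight

$$\beta_i(\theta_0)\prod_{u<t}x_i(\theta_{u+1}\mid h_u,\theta_u)\,\pi_{\theta_{u+1}}(a_{i,u}\mid s(h_u)).$$

We use three totals:

- $F_i(h)$ is the total weight of all sequences.
- $F_i^\circ(h)$ is the total weight of sequences with only default moves.
- $L_i(h)$ is the value that $F_i(h)$ would take under the table that always chooses the default.

Then $F_i^\circ\le L_i$, and $L_i$ does not depend on $x_i$. Let $b_i(h)$ be the distribution of $\theta_t$ under the normalized weights. If $F_i(h)=0$, set $b_i(h)=\beta_i$.

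Fix $\gamma\in(0,1)$. Player $i$ is *exposed* at $h$ if $F_i^\circ(h)<\gamma F_i(h)$. A nonterminal history is *live* if nobody is exposed at it or at any earlier history from $g$ onward. It is an *exit* if it is the first at which somebody is exposed. The history $g$ is live.

For player $i$ with opponent $j$, put

$$w_i(h)=\begin{cases}F_j(h)/L_j(h)&\text{if $h$ is live and }L_j(h)>0,\\0&\text{otherwise.}\end{cases}$$

On live histories $\gamma F_j\le F_j^\circ\le L_j$. Hence

$$0\le w_i(h)\le1/\gamma,\qquad L_j(h)\,w_i(h)=F_j(h)\,\mathbf 1\{h\text{ is live}\}.\tag{1}$$

At an exit $e$ we define new distributions $\beta_i^e$. If player $i$ is not exposed, let $\beta_i^e=b_i(e)$. If it is exposed, discard its all-default sequences, renormalize, and let $\beta_i^e$ be the distribution of the last mode. In both cases

$$b_i(e)=(1-\lambda)\beta_i^e+\lambda\nu\quad\text{for some }0\le\lambda\le\gamma\text{ and some distribution }\nu.\tag{2}$$

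Every remaining sequence of an exposed player contains a non-default move. Therefore

$$\operatorname{rank}\beta_1^e+\operatorname{rank}\beta_2^e\le\operatorname{rank}\beta_1+\operatorname{rank}\beta_2-1.\tag{3}$$

When both ranks are zero, $F_i^\circ=F_i$ and there are no exits.

**The algorithm.** Give the players losses $c_1=c$ and $c_2=1-c$. For $\varepsilon\in(0,1)$, set

$$D=k+\ell+3,\qquad \gamma=\frac{\varepsilon}{6D},\qquad \eta=\frac{\gamma^2}{D},\qquad R=\left\lceil\frac{D^2(1+\ln(Hm))}{\gamma^3}\right\rceil .$$

The procedure $\mathrm{Solve}(g,\beta_1,\beta_2)$ returns a random pair of tables below $g$. It starts with scores $v_i^1(h,\theta,\theta^\circ)=1$, and $v_i^1(h,\theta,\theta')=1/(Hm)$ for non-default $\theta'\in N(\theta)$. For $r=1,\dots,R$ it does the following.

1. Let $x_i^r(\cdot\mid h,\theta)$ be proportional to $v_i^r(h,\theta,\cdot)$. These tables determine this round's live histories, exits, distributions $b_i$, and ratios $w_i^r$.

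2. Let $z^r=(z_1^r,z_2^r)$ equal $(x_1^r,x_2^r)$ on live histories. At and below each exit $e$, let it equal the output of a call $\mathrm{Solve}(e,\beta_1^e,\beta_2^e)$ made with fresh randomness.

3. For each live $h$, player $i$, and mode $\theta'\ne\bot_i$, simulate one game from $h$. Draw the opponent's mode from $b_j(h)$, force player $i$ to move to $\theta'$ on the first step, and make all other mode choices by $z^r$. Let $\hat Q_i^r(h,\theta')$ be player $i$'s loss. At histories that are not live, put $\hat Q_i^r=0$.

4. Update the scores:
$$v_i^{r+1}(h,\theta,\theta')=v_i^r(h,\theta,\theta')\Big(1+\eta\,w_i^r(h)\big[\hat Q_i^r(h,\theta^\circ)-\hat Q_i^r(h,\theta')\big]\Big).$$

The output is $z^r$ for an independent uniform $r\in\{1,\dots,R\}$.

Call $\operatorname{rank}\beta_1+\operatorname{rank}\beta_2$ the rank of the call. By (3) the recursion is well founded. The scores stay positive because $\eta w_i^r\le1/2$. As written, the procedure makes countably many random draws. Section 4 shows that only a bounded number are needed to play a game.

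The *phased switching policy* $\bar\pi$ draws $(z_1,z_2)=\mathrm{Solve}(s_0,\bot_1,\bot_2)$, with point masses on the initial modes, and follows $z_1$. It belongs to $\Pi_k$.

Several ingredients are borrowed. Local learners fed by sampled, reach-weighted values come from counterfactual regret minimization (Zinkevich et al. 2007; Lanctot et al. 2009). Solving subgames afresh in each round comes from CFR-D (Burch, Johanson, and Bowling 2014), although our subgame boundaries move with the iterates. Step 4 is the D-Prod update of Even-Dar et al. (2008), also used by Sani, Neu, and Lazaric (2014). The exposure test is a posterior threshold of the kind used in change detection (Shiryaev 1963).

**The guarantee.** Let $\hat C$ denote expected cost under $\hat P$. We call the simulator *$\delta$-accurate for $(k,\ell)$* if

$$|\hat C(\sigma,\psi)-C(\sigma,\psi)|\le\delta\qquad\text{for all }\sigma\in\Pi_k,\ \psi\in\Phi_\ell .$$

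For $k=\ell=0$ this is the hypothesis of Theorem 2.1, required only at $s_0$. By coupling, it holds for all $k,\ell$ if each transition of $\hat P$ is within $\delta/H$ of $P$ in total variation.

**Theorem 3.1.** *For any Markov game as above, any $k,\ell\ge0$ and $\varepsilon\in(0,1)$, and any simulator that is $\delta$-accurate for $(k,\ell)$,*

$$\sup_{\psi\in\Phi_\ell}C(\bar\pi,\psi)\le\mathrm{MMC}_{k,\ell}+2\delta+\varepsilon .$$

*The policy $\bar\pi$ switches at most $k$ times. It can be run for a whole game with at most*

$$(Hm)^{O\left((k+\ell+1)^6\,\varepsilon^{-3}\log(Hm)\right)}$$

*simulator calls, where the implied constant is absolute.*

The proof uses two lemmas. The first is the D-Prod bound. Its role is to make regret against the default so small that it can be summed over $H$ steps.

**Lemma 3.2.** *Fix a call, a player, a nonterminal history $h$, a mode $\theta$, and $\theta^*\in N(\theta)$. Omitting the player index, for every outcome of the simulations,*

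$$\sum_{r=1}^R w^r(h)\Big[\sum_{\theta'}x^r(\theta'\mid h,\theta)\hat Q^r(h,\theta')-\hat Q^r(h,\theta^*)\Big]\le\frac1{\eta H}+\mathbf 1\{\theta^*\ne\theta^\circ\}\Big[\frac{\ln(Hm)}\eta+\frac\eta\gamma\sum_{r=1}^Rw^r(h)\Big].$$

*Proof.* Suppress $h$ and $\theta$. Put $d_r(\theta')=w^r[\hat Q^r(\theta^\circ)-\hat Q^r(\theta')]$ and $Z_r=\sum_{\theta'}v^r(\theta')$. The left side equals $\sum_r[d_r(\theta^*)-\langle x^r,d_r\rangle]$.

Since $Z_1\le1+1/H$ and $Z_{r+1}=Z_r(1+\eta\langle x^r,d_r\rangle)$,

$$\ln Z_{R+1}\le \frac1H+\eta\sum_r\langle x^r,d_r\rangle .$$

Since $Z_{R+1}\ge v^{R+1}(\theta^*)$ and $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\ln Z_{R+1}\ge\ln v^1(\theta^*)+\eta\sum_rd_r(\theta^*)-\eta^2\sum_rd_r(\theta^*)^2 .$$

If $\theta^*=\theta^\circ$, then $v^1(\theta^*)=1$ and $d_r(\theta^*)=0$. Otherwise $v^1(\theta^*)=1/(Hm)$, and $d_r(\theta^*)^2\le w^r/\gamma$ by (1). Comparing the two displays gives the claim. □

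Let $J_i(\sigma,z_j;h,\theta,\beta)$ be player $i$'s expected loss in the simulator from history $h$, when it starts in mode $\theta$ and uses $\sigma$, while its opponent starts in a mode drawn from $\beta$ and follows $z_j$. This quantity is linear in $\beta$.

**Lemma 3.3.** *Let $(z_1,z_2)$ be the output of a call $\mathrm{Solve}(g,\beta_1,\beta_2)$ of rank at most $n$. Let $\theta$ be any mode of player $i$, whether or not it lies in the support of $\beta_i$. Let $\sigma$ be any strategy from $(g,\theta)$ that is independent of the call's randomness. Then*

$$E\big[J_i(z_i,z_j;g,\theta,\beta_j)-J_i(\sigma,z_j;g,\theta,\beta_j)\big]\le3(n+1)\gamma .$$

*Proof.* We use induction on $n$, treating the base case and the inductive step together. By symmetry take $i=1$. Conditioning on the seed of $\sigma$, we may assume that it picks modes deterministically. Its mode on arrival at $h$, written $\theta_h$, and its chosen successor $\sigma(h)$ are then functions of $h$.

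Let $p(h)$ be the product, from $g$ to $h$, of the transition probabilities under $\hat P$ and player 1's action probabilities under $\sigma$. Put $\mu(h)=p(h)L_2(h)$. This is the probability of reaching $h$ against an opponent who starts from $\beta_2$ and always takes the default. It is not random and does not depend on the round.

*Decomposing one round.* Fix $r$ and the tables $z^r$. Play $\sigma$ against $z_2^r$, and let $e$ be the first history that is not live. It is either an exit or terminal. Up to and including $e$, the probability of a history $h$ together with a mode sequence of player 2 is $p(h)$ times the weight of that sequence. So $h$ is reached with probability $p(h)F_2(h)$, and player 2's mode there has conditional distribution $b_2(h)$. By (1),

$$\Pr(h\text{ is reached and is live})=\mu(h)\,w_1^r(h).\tag{4}$$

Define $V(h)=J_1(z_1^r,z_2^r;h,\theta_h,b_2(h))$. For live $h$, let $Q(h,\theta')$ be the mean of the simulation in step 3. Then

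$$V(h)=\sum_{\theta'}x_1^r(\theta'\mid h,\theta_h)\,Q(h,\theta').$$

If $h$ is live and reached with positive probability, then $Q(h,\sigma(h))$ is the conditional mean of $V$ at the next history. This follows from the description of $b_2$ as a conditional distribution. Telescoping $V$ from $g$ to $e$ and using (4) gives

$$J_1(z_1^r,z_2^r;g,\theta,\beta_2)-J_1(\sigma,z_2^r;g,\theta,\beta_2)=X_r+Y_r,$$

where

$$X_r=\sum_{h\text{ live}}\mu(h)\,w_1^r(h)\big[V(h)-Q(h,\sigma(h))\big],$$

$$Y_r=E_e\big[V(e)-J_1(\sigma,z_2^r;e,\theta_e,b_2(e))\big].$$

*The loss after the phase.* Terminal histories contribute nothing to $Y_r$, so $Y_r=0$ when $n=0$. For $n\ge1$, condition on the rounds before $r$. This fixes the tables $x^r$, the law of $e$, and the inputs to the recursive calls of round $r$. The randomness of those calls is still fresh.

Consider an exit $e$. By (3) and the inductive hypothesis, the bracket in $Y_r$ would have expectation at most $3n\gamma$ if $b_2(e)$ were replaced by $\beta_2^e$. Here we use the hypothesis for the mode $\theta_e$, which may lie outside the support of $\beta_1^e$. With any other distribution in place of $b_2(e)$, the bracket is at most 1. Linearity and (2) give

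$$E\,Y_r\le3n\gamma+\gamma.\tag{5}$$

*The loss within the phase.* Given the earlier rounds and $z^r$, the samples $\hat Q_1^r$ are unbiased for $Q$, while $x_1^r$ and $w_1^r$ are fixed. We may therefore replace $Q$ by $\hat Q_1^r$ in $E\,X_r$, including in the formula for $V(h)$. Sums and expectations can be interchanged, because the terms are bounded and $\mu$ sums to at most $H$ over nonterminal histories.

Let $\mathcal S$ be the set of nonterminal histories at which $\sigma$ makes a non-default move. Applying Lemma 3.2 at each $h$, with mode $\theta_h$ and $\theta^*=\sigma(h)$, gives

$$\sum_rE\,X_r\le\frac1\eta+\frac{\ln(Hm)}\eta\sum_{h\in\mathcal S}\mu(h)+\frac\eta\gamma\sum_rE\sum_{h\in\mathcal S}\mu(h)\,w_1^r(h).$$

The strategy $\sigma$ makes at most $D$ non-default moves in any play. The first sum over $\mathcal S$ is their expected number against the always-default opponent. By (4), the second is their expected number before $e$ against $z_2^r$. Both sums are therefore at most $D$, and

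$$\frac1R\sum_rE\,X_r\le\frac{D(1+\ln(Hm))}{\eta R}+\frac{D\eta}\gamma\le2\gamma.\tag{6}$$

The output round is uniform, so (5) and (6) give the bound $3(n+1)\gamma$. □

*Proof of Theorem 3.1.* The top call has rank $k+\ell+2=D-1$, so the bound in Lemma 3.3 is $3D\gamma=\varepsilon/2$. Take any $\psi\in\Phi_\ell$ and $\sigma\in\Pi_k$. Applying the lemma first to player 2 and then to player 1,

$$\hat C(\bar\pi,\psi)=E\,\hat C(z_1,\psi)\le E\,\hat C(z_1,z_2)+\varepsilon/2\le E\,\hat C(\sigma,z_2)+\varepsilon .$$

We have $\bar\pi\in\Pi_k$, and every realization of $z_2$ defines a strategy in $\Phi_\ell$. Using $\delta$-accuracy at both ends,

$$C(\bar\pi,\psi)\le\sup_{\psi'\in\Phi_\ell}C(\sigma,\psi')+2\delta+\varepsilon .$$

Now take the supremum over $\psi$ and the infimum over $\sigma$. The number of calls is bounded in Proposition 4.1 below. □

**Accuracy on fixed pairs is not enough.** Theorem 3.1 asks the simulator to be accurate for switching strategies. No algorithm can meet its bound under the hypothesis of Theorem 2.1 alone, even for $k=1$ and $\ell=0$.

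Let $G$ be the game of Section 2, and let $G'$ be the same game with the transition to $s_2$ redirected to $s_3$. Every pair of base policies has the same cost in both games, from every state. Give an algorithm a simulator for $G'$. Its probability $y$ of choosing $\pi_2$ on reaching $s_1$ is the same whichever game is real.

In $G$ it pays at least $0.5+0.2y$ against $\phi_1$, while $\mathrm{MMC}_{1,0}\le0.5$. In $G'$ it pays at least $0.5-0.3y$ against $\phi_2$, while $\mathrm{MMC}_{1,0}\le0.4$. In one of the games its excess cost is therefore at least $\max(0.2y,\,0.1-0.3y)\ge0.04$, although the fixed-pair error is zero.

## 4 Simulation Cost

**Upper Bound.** The agent needs $z_1$ only along the history that actually occurs. We evaluate entries on demand, as do Zhang and Jaillet (2025) and Cetin, Chen, and Goldberg (2025). Each random quantity is drawn when first needed and then stored, indexed by its call, round, history, player, and mode. This includes the output round of each call. The entries obtained have the same joint distribution as if everything had been drawn in advance.

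**Proposition 4.1.** *Along any history, possible under $\hat P$ or not, $\bar\pi$ can be run with at most $H(1+HmD)^{RD}$ simulator calls.*

*Proof.* A *path query* asks for both players' table entries, for all modes, along one history that is revealed a step at a time. Let $T_n$ be the worst-case number of simulator calls for a path query to the output of a call of rank at most $n$. Put $T_{-1}=0$.

Within such a call, let $U_r$ be the worst-case cost of obtaining the scores $v^r$ along a path. Then $U_1=0$. These scores determine $x^r$ along the path. They also determine, with no further simulation, the totals $F_i$ and $F_i^\circ$, the distributions $b_i$, the ratios $w_i^r$, and the exit and its distributions $\beta_i^e$. A path has at most one exit, so a path query to $z^r$ costs at most $U_r+T_{n-1}$.

To obtain $v^{r+1}$ along a path, we need $v^r$ along it and the simulations of step 3 at its at most $H$ live histories. There are at most $m(k+1)+m(\ell+1)\le mD$ simulations per history. Each takes at most $H$ transitions and one path query to $z^r$. Thus

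$$U_{r+1}\le U_r+HmD\,(H+U_r+T_{n-1}).$$

So $H+U_r+T_{n-1}$ grows by a factor of at most $1+HmD$ per round, and

$$H+T_n\le(1+HmD)^R\,(H+T_{n-1}).$$

Playing the game is one path query to a call of rank $D-1$, which gives the claim. □

Since $D=O(H)$ and $RD=O(D^6\varepsilon^{-3}\log(Hm))$, this is the bound in Theorem 3.1. Each visited history needs only polynomially many arithmetic operations and policy evaluations per round, so the same recursion bounds their number by an expression of the same form. The simulator is called only at states that occurred in play or that it returned earlier.

**Lower Bound.** A standard search argument shows that the exponent must depend on both switching budgets, even in deterministic games.

**Proposition 4.2.** *Let $m\ge2$, $H=2T+1$, and $k,\ell\le T$. Suppose that an algorithm with an exact simulator has worst-case cost at most $\mathrm{MMC}_{k,\ell}+1/10$ in every game. Then its worst-case number of simulator calls is at least*

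$$\frac1{12}\binom Tk\binom T\ell(m-1)^{k+\ell}.$$

*Proof.* Give each player $m$ actions and the $m$ constant policies. On the first move the minimizer *enters* by playing action 1. Any other action leads to cost $1/2$. After entry, the state records the maximizer's actions on the next $T$ moves, and then the minimizer's actions on the last $T$ moves.

Call a maximizer sequence a *row* if it can be produced with at most $\ell$ switches. Call a minimizer sequence a *column* if it can be produced from policy 1 with at most $k$ switches. There are $A\ge\binom T\ell(m-1)^\ell$ rows and $B\ge\binom Tk(m-1)^k$ columns. The last transition yields the cost given by an unknown $A\times B$ binary matrix, and all other sequences cost 1. A simulator call reveals at most one entry.

In the first game, each row has a single zero, placed uniformly and independently. Then $\mathrm{MMC}_{k,\ell}=0$, so the algorithm must enter with probability at least $0.8$. To form the second game, choose a uniform row and change its zero to 1. Now $\mathrm{MMC}_{k,\ell}=1/2$, and the algorithm must enter with probability at most $0.2$.

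Run the algorithm on both games with the same coins, up to its first move. The runs agree unless the first finds the zero of the chosen row, and that row is independent of the first run. In any row, the zero is among the first $\lfloor B/4\rfloor$ entries examined with probability at most $1/4$. With at most $q$ calls, at most $4q/B$ rows have more entries examined than this. Hence $0.6\le1/4+4q/(AB)$, and $q\ge AB/12$. □

## 5 Summary and Future Work

Monotone switching can do worse than a fixed policy when transitions are random. Phased policy switching applies to stochastic games and meets a stronger standard. Up to $2\delta+\varepsilon$, it is minimax among all strategies with $k$ switches, against opponents who make $\ell$ hidden adaptive switches. Its simulation cost does not depend on the number of states. At fixed accuracy the cost is quasi-polynomial in the horizon and the number of base policies, even with polylogarithmically many switches. This answers the bounded-switching question of King, Fern, and Hostetler (2013) when actions are observed and the base policies' action probabilities are known.

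The result is theoretical. Its constants are far too large for real-time play, and we report no experiments. For fixed $k$, $\ell$, and small $\varepsilon$, the logarithm of the optimal simulation cost is $O(\log^2(Hm))$, while our lower bound is linear in $\log(Hm)$. We do not know whether polynomial cost is attainable. It also remains open how to extend the method to games in which part of the state is hidden.
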